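\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
\DeclareMathOperator{\sign}{sign}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\pb}{\bar{\bm{\varphi}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title{\LARGE\bf Global Predefined-Time Circumnavigation by Continuous
Time-Invariant Bearing Feedback: Two States Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much memory an agent needs to circumnavigate an
unknown target by a given deadline. We consider a planar single-integrator
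agent, a stationary target, and continuous time-invariant controllers whose
only input is the noise-free bearing vector. We construct a controller with
two real states that localizes the target and settles exactly on the desired
orbit within any predefined time. It does so without collision and at constant
tangential speed, from every initial position other than the target's and from
every initial controller state. We then prove that no controller of this class
with fewer than two states has a uniformly bounded settling time. For global
finite-time convergence, one state is necessary and sufficient. Finally, we
show that every global predefined-time controller in the class, whatever its
order, has a solution that escapes in finite time when the bearing input is
frozen.
\end{abstract}

\section{INTRODUCTION}

Orbiting a target at a fixed distance is a basic maneuver in inspection and
surveillance. When the agent carries only a passive sensor such as a camera,
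it sees the direction of the target but not its range. The range must then be
inferred from the way this direction turns as the agent moves, so the
controller needs memory. The resulting task is known as \textit{Bearing-only
Target Localization and Circumnavigation} (\textit{BoTLC}).

The standard solution, due to Deghat et al.~\cite{deghat2010,deghat2014},
couples a position estimator to a control law with a radial and a tangential
term, and converges exponentially. Later designs dispense with the agent's
position~\cite{zhao2024} or converge in finite time~\cite{chen2023,ma2023}. A
fixed-time design is reported in~\cite{jiang2026} (known to us only through
its citation in~\cite{sui2026}). Cao et al.~\cite{cao2020} reduced the
estimator to one state, at the cost of requiring the bearing rate. Sui and
Deghat~\cite{sui2026} recently realized that estimator without the rate. Their
realization converges exponentially and is guaranteed to be collision-free if
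the range is initially underestimated. It reads the unwrapped bearing angle,
and its state grows without bound along the orbit.

The closest work is the predefined-time algorithm of Sui and
Deghat~\cite{sui2025}, whose settling time is tuned in advance. It uses the
agent's position and seven states. Five of these belong to filters that must
start at zero, and the estimator inverts a filter matrix that is singular at
that instant. The analysis also assumes that the initial estimate lies within
one orbit radius of the target. These conditions matter: without the last one
the agent can hit the target, and after one displacement of the target the
estimator never settles on it again (Section~\ref{sec:comparison}).

We ask whether a deadline can be met with no initialization or prior estimate,
and how small such a controller can be. For a stationary target and continuous
time-invariant feedback from the noise-free bearing vector alone, we obtain
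the following answers.

\begin{itemize}
\item \textit{Two states suffice} (Theorem~\ref{thm:two}). An explicit
controller meets any deadline from every collision-free initial condition,
including every value of its own state. It keeps the constant tangential speed
of~\cite{sui2025} and has an explicit clearance bound.

\item \textit{Two states are necessary} (Theorem~\ref{thm:lower}). No
one-state controller has a uniformly bounded settling time, even if its state
and tangential speed may be unbounded. One state does give global finite-time
convergence, with bounded signals (Theorem~\ref{thm:one}). The deadline
therefore costs exactly one state.

\item \textit{Finite escape is unavoidable} (Theorem~\ref{thm:escape}). A
global predefined-time controller of any order can blow up before the deadline
if its bearing input is held constant.
\end{itemize}

To our knowledge, neither a controller with these global properties nor a
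lower bound on the order of predefined-time BoTLC controllers has been given
before. Several ingredients are borrowed. Fractional powers near the origin
and fast growth at infinity are the usual route to fixed-time
stability~\cite{andrieu2008,polyakov2012}. Our local analysis follows that of
homogeneous observers~\cite{perruquetti2008,moreno2020}, and one state acts as
a dynamic gain in the spirit of~\cite{praly2003}. The logarithmic term of our
Lyapunov function is Volterra's. The lower bounds use a trapping argument of
Wa\.zewski type~\cite{hartman}, and the principle that forward complete
systems have bounded reachable sets~\cite{lin1996}.

\section{PRELIMINARIES}

\subsection{Useful Lemmas}

The vector fields below are continuous but need not be Lipschitz, so solutions
need not be unique. We use two classical facts about an equation
$\dot{\bm s}=\bm f(\bm s)$ with $\bm f$ continuous on an open set
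$G\subset\mathbb R^n$.

\begin{lemma}[Hukuhara--Kneser, see {\cite[\S7]{filippov}}]
\label{lem:kneser}
Let $A\subset G$ be compact and connected. If every maximal solution starting
in $A$ exists on $[0,t_1]$, then the restrictions of these solutions form a
compact connected subset of $C([0,t_1];\mathbb R^n)$.
\end{lemma}

\begin{lemma}[Kamke, see {\cite[Thm.~II.3.2]{hartman}}]
\label{lem:kamke}
Let $\bm s_j$ be maximal solutions with $\bm s_j(0)\to\bm s_0\in G$. Then there
is a maximal solution $\bm s$ with $\bm s(0)=\bm s_0$ to which a subsequence
converges, uniformly on compact subintervals of the interval of existence of
$\bm s$.
\end{lemma}

\subsection{Background and Notations}

The target rests at an unknown point $\bm x\in\mathbb R^2$, and the agent obeys
$\dot{\bm y}=\bm u$. As in~\cite{sui2025}, write
\begin{equation*}
d=\|\bm x-\bm y\|,\quad
\ph=\frac{\bm x-\bm y}{d}=\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},
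\quad
\pb=\begin{bmatrix}\sin\theta\\ -\cos\theta\end{bmatrix}.
\end{equation*}
Differentiation gives
\begin{equation}\label{eq:kin}
\dot d=-\ph^\top\bm u,\quad
\dot\theta=\frac{\pb^\top\bm u}{d},\quad
\dot{\ph}=-\dot\theta\pb,\quad
\dot{\pb}=\dot\theta\ph .
\end{equation}
The desired radius is $d^*>0$, the desired angular velocity is $\omega^*>0$,
and $k_\omega=\omega^*d^*$.

\begin{definition}\label{def:controller}
A \textit{controller of order $m$} is a system
\begin{equation}\label{eq:class}
\dot{\bm z}=\bm g(\bm z,\ph),\qquad \bm u=\bm h(\bm z,\ph),\qquad
\bm z\in\mathbb R^m,
\end{equation}
with a range estimate $\hat d(\bm z,\ph)$, where $\bm g$, $\bm h$ and $\hat d$
are continuous on $\mathbb R^m\times\mathbb S^1$.
\end{definition}

Such a controller has no access to time, position, the bearing rate or the
number of completed turns. It estimates the relative position $\bm x-\bm y$ by
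$\hat d\ph$. Closed-loop solutions are $C^1$ and take values in
$\{\bm y\ne\bm x\}$, so a solution defined on $[0,\infty)$ is collision-free.

\subsection{Problem Statements}

\begin{problem}[Global Finite Time]\label{prob:finite}
Find a controller for which every maximal solution, with any $d(0)>0$ and any
$\bm z(0)\in\mathbb R^m$, is defined on $[0,\infty)$ and has a finite $t_s$
such that
\begin{equation}\label{eq:goal}
d=d^*,\qquad \dot\theta=\omega^*,\qquad \hat d=d\qquad\text{for all }t\ge t_s .
\end{equation}
\end{problem}

The least such $t_s$ is the \textit{settling time} of the solution.

\begin{problem}[Global Predefined Time]\label{prob:predefined}
Given $T>0$, solve Problem~\ref{prob:finite} with $t_s\le T$ for every
solution.
\end{problem}

\section{PROPOSED ALGORITHMS}

Both controllers are built from the continuous odd functions
\begin{align*}
\sigma(s)&=\sign(s)\min\{|s|,1\}^{1/3},\qquad
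n(s)=\tfrac12\sigma(s)|\sigma(s)|,\\
N(s)&=2\sign(s)\max\{|s|^{2/3},s^2\}.
\end{align*}

\subsection{Two-State Controller}

The deadline enters through the single gain
\begin{equation}\label{eq:L}
L=\max\{1,\;100/(\omega^*T)\}.
\end{equation}
From the state $\bm z\in\mathbb R^2$ and the bearing, compute
\begin{equation}\label{eq:signals}
\begin{aligned}
b&=-\pb^\top\bm z, & \ell&=L\cosh 2b,\\
p&=\ph^\top\bm z/\ell, & c&=p-1,\\
\mu&=p+c^2-n(b), & q&=b/\ell^2+2p^2\tanh 2b,\\
\lambda&=\omega^*\ee^{-b}\ell, & r&=\big(\sigma(b)p-\sigma(c)q\big)/16 .
\end{aligned}
\end{equation}
For Problem~\ref{prob:predefined} we propose
\begin{subequations}\label{eq:two}
\begin{align}
\dot{\bm z}&=\lambda\ell\big(2p\mu\tanh 2b-N(c)-q\big)\ph-\lambda\mu\pb,\\
\bm u&=\lambda\hat d\,(p-\mu+r)\ph+k_\omega\pb,\qquad
\hat d=d^*\ee^{b}.
\end{align}
\end{subequations}

On the orbit, $\bm z=L\ph$. The transverse component $b$ measures how far
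$\bm z$ runs ahead of the bearing. It grows when the bearing turns more slowly
than predicted, and it serves as the estimate of $\ln(d/d^*)$. The component of
$\bm z$ along the bearing sets the sensitivity of $b$ to that turning. It is
steered toward $\ell$, which grows fast enough with $b$ for arbitrarily distant
targets to be reached in bounded time.

\subsection{One-State Controller}

For Problem~\ref{prob:finite}, take $z\in\mathbb R$. Let $b=z-\sin\theta$ and
$p=\cos\theta$, both of which can be read from $z$ and $\ph$, and set
\begin{equation}\label{eq:one}
\begin{aligned}
\dot z&=\omega^*\big(p-n(b)\big),\\
\bm u&=\tfrac1{16}k_\omega\,\sigma(b)\,p\,\ph+k_\omega\pb,\qquad \hat d=d^*.
\end{aligned}
\end{equation}
For this controller we put $\lambda=\omega^*$ and $c=q=\mu=0$.

\section{STABILITY ANALYSIS}

Section~\ref{sec:prelim} reduces both closed loops to one error system and
proves local finite-time convergence. Section~\ref{sec:global} gives global
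estimates for the two-state controller, and Section~\ref{sec:main} states the
main results. Throughout, $X=d/\hat d$, and a prime denotes differentiation
with respect to $\tau=\int_0^t\lambda\,\dd t$.

\subsection{Preliminary Results}\label{sec:prelim}

\begin{lemma}\label{lem:error}
Under either controller,
\begin{subequations}\label{eq:error}
\begin{align}
b'&=c^2-n(b)+p\,(1-1/X),\label{eq:b}\\
c'&=-N(c)-q\,(1-1/X),\label{eq:c}\\
X'&=\mu(1-X)-\big(\sigma(b)p-\sigma(c)q\big)/16,\label{eq:X}
\end{align}
\end{subequations}
and $\mu\ge0$. Under \eqref{eq:two}, moreover, $b'=\mu-p/X$ and
\begin{equation}\label{eq:coeff}
\mu\ge\tfrac14,\qquad |p|\le3\mu,\qquad |q|\le\tfrac14+2p^2\le5\mu .
\end{equation}
\end{lemma}

\begin{proof}
Consider \eqref{eq:two}. By \eqref{eq:kin},
$\dot\theta=k_\omega/d=\lambda/(\ell X)$. Hence
\begin{equation*}
\dot b=-\pb^\top\dot{\bm z}-\dot\theta\,\ell p=\lambda(\mu-p/X),
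\end{equation*}
which is \eqref{eq:b} by the definition of $\mu$. Next,
\begin{align*}
\dot c&=(\ph^\top\dot{\bm z}+b\dot\theta)/\ell-2p\,\dot b\tanh 2b\\
&=\lambda\Big(-N(c)-q+\frac{b/\ell^2+2p^2\tanh 2b}{X}\Big),
\end{align*}
which is \eqref{eq:c}. Finally,
$\dot X=\dot d/\hat d-X\dot b=\lambda\big(\mu(1-X)-r\big)$, which is
\eqref{eq:X}.

Since $n(b)\le\frac12$, we have
$\mu\ge p+c^2-\frac12=\frac12(p^2+c^2)\ge\frac14$. Thus $p^2\le2\mu$ and
$|p|\le\sqrt8\,\mu$. The bound on $q$ follows from
$\ell^2\ge1+4b^2\ge4|b|$.

Under \eqref{eq:one} we have $\theta'=1/X$, so $b'=p-n(b)-p/X$ and
$X'=-\sigma(b)p/16$. This is \eqref{eq:error} with $c=q=\mu=0$.
\end{proof}

Let $\Phi(X)=X-1-\ln X$ and $W(s)=\int_0^s\sigma$. Note that $W(s)\le|s|$, and
that $W(s)=\frac34|s|^{4/3}$ for $|s|\le1$. Our Lyapunov function is
\begin{equation}\label{eq:V}
V=16\,\Phi(X)+W(b)+W(c).
\end{equation}
It vanishes only at $(b,c,X)=(0,0,1)$, and its sublevel sets are compact in
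$\mathbb R^2\times(0,\infty)$.

\begin{lemma}\label{lem:diss}
Under either controller,
\begin{equation}\label{eq:diss}
V'\le-16\mu\frac{(X-1)^2}{X}-\frac{\min\{|b|,1\}}{2}-\max\{|c|,c^2\}.
\end{equation}
Every maximal solution is defined on $[0,\infty)$. Along it, $\bm z$, $\bm u$,
$d$ and $1/d$ are bounded. Once $V=0$, the conditions in \eqref{eq:goal} hold
from then on.
\end{lemma}

\begin{proof}
Since $\dd\Phi/\dd X=1-1/X$, the terms containing $p$ and $q$ cancel, leaving
\begin{equation*}
V'=-16\mu\frac{(X-1)^2}{X}-\sigma(b)n(b)+\sigma(b)c^2-\sigma(c)N(c).
\end{equation*}
Now \eqref{eq:diss} follows from $\sigma(b)n(b)=\frac12\min\{|b|,1\}$,
$|\sigma(b)|\le1$ and $\sigma(c)N(c)=2\max\{|c|,c^2\}$.

Thus $(b,c,X)$ stays in a compact set. So $\bm z$ is bounded, $d=\hat dX$ stays
in a compact subset of $(0,\infty)$, and the solution is global. If $V=0$ at
some time, then $V=0$ afterwards. In that case $d=\hat d=d^*$ and
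$\dot\theta=k_\omega/d^*=\omega^*$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose $V(\tau_0)\le10^{-4}$. Then $|b|,|c|\le0.11^3$ for $\tau\ge\tau_0$. Put
$\tau_1=\tau_0+100\,V(\tau_0)^{1/4}$. If
\begin{equation}\label{eq:localhyp}
|p-1|\le0.01,\qquad \mu\le1.1,\qquad |q|\le6|b|
\end{equation}
on $[\tau_0,\tau_1]$, then $V(\tau_1)=0$.
\end{lemma}

\begin{proof}
Let $B=|b|^{1/3}$, $C=|c|^{1/3}$, $S=B^4+C^4$ and $\xi=4(X-1)$. For
$\tau\ge\tau_0$, the bound $V\le10^{-4}$ gives $B,C\le0.11$ and
$|X-1|\le0.004$. Since $\dd^2\Phi/\dd X^2=X^{-2}$, Taylor's theorem yields
\begin{equation}\label{eq:Vlocal}
0.49\,\xi^2+\tfrac34S\le V\le0.51\,\xi^2+\tfrac34S .
\end{equation}
From \eqref{eq:b} and \eqref{eq:X},
\begin{equation*}
4(b\xi)'=\frac pX\xi^2+4\xi\big(c^2-n(b)-\mu b\big)-pB^4+b\sigma(c)q .
\end{equation*}
Under \eqref{eq:localhyp} we have $p/X\ge0.98$ and
\begin{align*}
4|c^2-n(b)-\mu b|&\le4C^6+2B^2+4.4B^3\le2.5\sqrt S,\\
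pB^4+|b\sigma(c)q|&\le1.01B^4+6B^6C\le1.02\,S .
\end{align*}
Using $2.5|\xi|\sqrt S\le0.47\xi^2+3.33S$ and then \eqref{eq:Vlocal},
\begin{equation}\label{eq:cross}
4(b\xi)'\ge0.51\,\xi^2-4.35\,S\ge V-5.1\,S .
\end{equation}
On the other hand, \eqref{eq:diss} and
$V^{1/4}\ge(3/4)^{1/4}\max\{B,C\}$ give
\begin{equation}\label{eq:power}
(V^{5/4})'\le-\tfrac54V^{1/4}\big(\tfrac12B^3+C^3\big)\le-0.58\,S .
\end{equation}
Set $U=V^{5/4}-\frac25b\xi$. By \eqref{eq:cross} and \eqref{eq:power},
$U'\le-V/10$. By \eqref{eq:Vlocal},
\begin{equation*}
|b\xi|\le(4V/3)^{3/4}(V/0.49)^{1/2}\le2V^{5/4},
\end{equation*}
so $\frac15V^{5/4}\le U\le2V^{5/4}$. Hence $Y=(U/2)^{1/5}$ satisfies
$Y\le V^{1/4}$ and, as long as $V>0$,
\begin{equation*}
Y'=\frac{U'}{10\,Y^4}\le-\frac1{100}.
\end{equation*}
Therefore $Y$, and with it $V$, vanishes by $\tau_1$.
\end{proof}

\subsection{Global Estimates}\label{sec:global}

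This subsection concerns the two-state controller. By \eqref{eq:coeff},
$|r|\le\mu/2$, and therefore
\begin{equation}\label{eq:Xbounds}
\mu\big(\tfrac12-X\big)\le X'\le\mu\big(\tfrac32-X\big).
\end{equation}
Also, $\lambda=\frac12L\omega^*(\ee^{b}+\ee^{-3b})$ has minimum
$2\cdot3^{-3/4}L\omega^*$, and
\begin{equation}\label{eq:lambda}
\lambda\ge\tfrac78L\omega^*,\qquad
\lambda\ge\tfrac12\ee^{|b|}L\omega^* .
\end{equation}
Inequality \eqref{eq:diss} alone gives no uniform bound on the time needed to
remove a large underestimate of the range. The next lemma supplies one.

\begin{lemma}\label{lem:far}
Every solution satisfies $X(t)\le9$ for all $t\ge14/(L\omega^*)$.
\end{lemma}

\begin{proof}
The set $\{X\le9\}$ is forward invariant by \eqref{eq:Xbounds}. While $X>9$,
Lemma~\ref{lem:error} gives $b'=\mu-p/X\ge\frac23\mu\ge\frac16$, that is,
$\dot b\ge\lambda/6$. Since $\lambda$ depends only on $b$, this phase lasts at
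most
\begin{equation*}
\frac{6}{L\omega^*}\int_{-\infty}^{\infty}\frac{\ee^b\,\dd b}{\cosh 2b}
=\frac{6\pi}{\sqrt2\,L\omega^*}<\frac{14}{L\omega^*}.
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:middle}
If $X(t_0)\le9$, then $V(t)\le10^{-4}$ for all $t\ge t_0+73/(L\omega^*)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Phi}
(X-1)^2/X\ge\max\{\Phi,\Phi^2/6\},\qquad 0<X\le9 .
\end{equation}
The bound by $\Phi$ is equivalent to $\ln X\ge1-1/X$. On $[1,9]$ it implies the
second bound, because $\Phi<6$ there. For $X=\ee^{-s}<1$ we have $\Phi\le s$
and $(X-1)^2/X=2(\cosh s-1)\ge s^2$. This proves \eqref{eq:Phi}.

Let $H(s)=\max\{s,s^2/96\}$, which is convex and increasing on $[0,\infty)$,
and let $\kappa=\frac7{32}L\omega^*$. For $t\ge t_0$, the bound
$\mu\ge\frac14$ together with \eqref{eq:lambda} and \eqref{eq:Phi} gives
\begin{align*}
16\lambda\mu(X-1)^2/X&\ge\kappa H(16\Phi),\\
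\tfrac12\lambda\min\{|b|,1\}&\ge\kappa H(|b|),\\
\lambda\max\{|c|,c^2\}&\ge\kappa H(|c|).
\end{align*}
In the second line, the first bound in \eqref{eq:lambda} is used for $|b|\le1$
and the second for $|b|>1$. By \eqref{eq:diss}, $W(s)\le|s|$ and Jensen's
inequality,
\begin{equation*}
\dot V\le-3\kappa H(V/3)=-\kappa\max\{V,V^2/288\}.
\end{equation*}
From any initial value, $V$ therefore reaches $10^{-4}$ within the time
$\kappa^{-1}\big(1+\ln(2.88\cdot10^6)\big)<73/(L\omega^*)$.
\end{proof}

\begin{lemma}\label{lem:clear}
Every solution satisfies, for all $t\ge0$,
\begin{equation}\label{eq:clear}
d(t)\ge\min\Big\{d(0),\;\frac{d^*d(0)}{\ee\,\hat d(0)},\;
\frac{d^*}{2\ee}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Xbounds}, $X\ge X_0:=\min\{X(0),\frac12\}$. Since
$d=d^*\ee^bX$, the inequality $d<d^*X_0/\ee$ forces $b<-1$. It thus suffices to
show that $\dot d>0$ whenever $b<-1$. In that case $\mu-p=c^2+\frac12$, and by
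\eqref{eq:coeff},
\begin{equation*}
16r\le-p+\tfrac14+2p^2=\tfrac54+3c+2c^2\le\tfrac{11}4+\tfrac72c^2 .
\end{equation*}
Hence $r<\mu-p$ and $\dot d=\lambda\hat d(\mu-p-r)>0$.
\end{proof}

\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{thm:two}
For any $T,d^*,\omega^*>0$, the two-state controller
\eqref{eq:L}--\eqref{eq:two} solves Problem~\ref{prob:predefined}. The orbit
$\{d=d^*,\ \bm z=L\ph\}$ is Lyapunov stable, $\bm z$ and $\bm u$ are bounded
along each solution, and \eqref{eq:clear} holds. In particular, $\bm z(0)=\bm0$
guarantees $d(t)\ge\min\{d(0),d^*/2\}/\ee$ wherever the target is.
\end{theorem}

\begin{proof}
The orbit is the set $\{V=0\}$, so Lemma~\ref{lem:diss} gives stability, global
existence and boundedness. Lemma~\ref{lem:clear} gives the clearance, with
$\hat d(0)=d^*$ when $\bm z(0)=\bm0$.

By Lemmas~\ref{lem:far} and~\ref{lem:middle}, $V\le10^{-4}$ from the time
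$87/(L\omega^*)$ on. Then $|b|,|c|\le0.11^3$, so $|p-1|<0.002$, $\mu<1.01$ and
$|q|\le(1+4p^2)|b|\le6|b|$. Thus \eqref{eq:localhyp} holds, and by
Lemma~\ref{lem:local}, $V$ vanishes within $10$ further units of $\tau$. By
\eqref{eq:lambda} these last less than $12/(L\omega^*)$. Altogether
$t_s\le99/(L\omega^*)<T$.
\end{proof}

\begin{theorem}\label{thm:one}
The one-state controller \eqref{eq:one} solves Problem~\ref{prob:finite}. Its
state is bounded along each solution, and $\|\bm u\|\le1.01\,k_\omega$.
\end{theorem}

\begin{proof}
The speed bound is immediate, and Lemma~\ref{lem:diss} gives global existence
and boundedness. By \eqref{eq:diss}, $\min\{|b|,1\}$ is integrable. Since $b'$
is bounded, $b\to0$. As $V$ converges, so does $\Phi(X)$. Each level set of
$\Phi$ has at most two points, so $X$ tends to some $X_\infty>0$.

The rate $\theta'=1/X$ lies between two positive constants. Hence there are
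arbitrarily late $\tau$-intervals, all of one length $\Delta>0$, on which
$p=\cos\theta\ge0.99$. On them $b'=p(1-1/X_\infty)+o(1)$, which contradicts
$b\to0$ unless $X_\infty=1$. Thus $V\to0$. At the start of a sufficiently late
interval, $V\le10^{-4}$ and $100V^{1/4}\le\Delta$. Lemma~\ref{lem:local} then
shows that $V$ vanishes within that interval.
\end{proof}

\begin{remark}
The supremum of the settling times can be made exactly $T$, as in the strong
notion of~\cite{sanchez2018}, if the tangential speed may drop during the
transient. Divide $\dot{\bm z}$ and $\bm u$ in \eqref{eq:two} by
$1+\vartheta\chi$, where $\vartheta\ge0$ and $\chi=\min\{1,b^2+c^2\}$. This
only reparametrizes the solutions in time. The settling time is the first zero
of $V$, because $b\equiv0$ and $X\equiv1$ force $c\equiv0$ in \eqref{eq:b}. It
changes from $t_s$ to $t_s+\vartheta\int_0^{t_s}\chi\,\dd t$. The supremum of
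this quantity over all solutions is at most $T$ at $\vartheta=0$, is
$T$-Lipschitz in $\vartheta$, and tends to infinity. It therefore equals $T$
for some $\vartheta$.
\end{remark}

\section{LOWER BOUNDS}

We now show that the orders of both controllers are minimal. The arguments use
only the first two conditions in \eqref{eq:goal}, and they impose no growth or
structural condition on $\bm g$ and $\bm h$. We regard these maps as
$2\pi$-periodic functions of $\theta\in\mathbb R$.

\begin{theorem}\label{thm:lower}
No controller of order $0$ solves Problem~\ref{prob:finite}. No controller of
order at most $1$ solves Problem~\ref{prob:predefined}, for any $T>0$. Hence
the minimal orders for the two problems are exactly $1$ and $2$.
\end{theorem}

\begin{proof}
Let $m=0$. A settled solution visits every bearing with $\dot d=0$, so
$\ph^\top\bm h\equiv0$. Then $d$ is constant along every solution, and those
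with $d(0)\ne d^*$ never settle.

Now suppose that a controller with $m=1$ solves
Problem~\ref{prob:predefined}. Part~I shows that its state must be monotone.
Part~II shows that a monotone state eventually disables all radial motion.

\textbf{Part I.} Given a compact interval $I$, an angle $\theta_0$ and
$\eta>0$, let $M$ be the maximum of $\|\bm h\|$ on $I\times\mathbb S^1$. Choose
$D>d^*+MT$ with $\arcsin(MT/D)\le\eta$. Consider a solution that has
$(d,\theta)=(D,\theta_0)$ at some instant, and follow it forward or backward
for a time at most $T$. As long as $z\in I$, the agent moves by at most $MT$,
so
\begin{equation}\label{eq:trap}
d>d^*,\qquad|\theta-\theta_0|\le\eta .
\end{equation}
If $z$ can be kept in $I$ for the whole time $T$, we obtain a solution on
$[0,T]$ with $d(T)>d^*$, which is impossible. This rules out three cases.

\textbf{Case 1:} $g(z_1,\theta_0)\,g(z_2,\theta_0)<0$ for some $\theta_0$ and
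$z_1<z_2$. Take $I=[z_1,z_2]$, and choose $\eta$ so that both signs persist for
$|\theta-\theta_0|\le\eta$. If $g(z_1,\theta_0)>0$, the field points into $I$
at both ends. By \eqref{eq:trap}, a solution started at $t=0$ in the interior
of $I$ cannot reach an endpoint by time $T$. If $g(z_1,\theta_0)<0$, the same
holds in reversed time. We then prescribe the state at $t=T$ and solve
backward.

\textbf{Case 2:} $g(\cdot,\theta_0)\equiv0$ for some $\theta_0$. Take
$I=[-1,1]$, and choose $\eta$ so that $|g|\le1/(2T)$ on
$I\times[\theta_0-\eta,\theta_0+\eta]$. A solution with $z(0)=0$ keeps
$|z|\le\frac12$ on $[0,T]$.

\textbf{Case 3:} $g(z_*,\cdot)\equiv0$ for some $z_*$. Take $I=\{z_*\}$ and a
solution with $z\equiv z_*$.

The sets $\Theta_\pm=\{\theta:\pm g(z,\theta)>0\text{ for some }z\}$ are open.
They are disjoint since Case~1 is excluded, and they cover $\mathbb R$ since
Case~2 is excluded. One of them is therefore empty. Replacing $z$ by $-z$ if
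necessary, we may assume that $g\ge0$ everywhere.

It follows that $z\to\infty$ along every solution. Otherwise $z$ would have a
finite limit $z_*$, and since $\dot\theta=\omega^*$ for $t\ge T$,
\begin{equation*}
0=\lim_{t\to\infty}\big[z(t+\tfrac{2\pi}{\omega^*})-z(t)\big]
=\frac1{\omega^*}\int_0^{2\pi}g(z_*,\theta)\,\dd\theta .
\end{equation*}
This would be Case~3.

\textbf{Part II.} Let $\mathcal S$ be the family of all solutions
$(d,\theta,z)$ with $d(0)=d^*$, $z(0)=0$ and arbitrary $\theta(0)\in\mathbb R$.
By Lemma~\ref{lem:kneser} and periodicity, there is $K$ such that $z(T)\le K$
and $|\theta(T)-\theta(0)|\le K$ throughout $\mathcal S$. Fix $\zeta>K$ and
$\theta_1\in\mathbb R$. For $s\in\mathcal S$ define
\begin{equation*}
t(s)=T+\frac{\max\{0,\theta_1-\theta(T)\}}{\omega^*},\qquad
F(s)=z\big(t(s)\big).
\end{equation*}
Take one member of $\mathcal S$, and let $s_j$ be its translate by $2\pi j$ in
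$\theta$. For large positive $j$ we have $t(s_j)=T$, so $F(s_j)\le K<\zeta$. As
$j\to-\infty$ we have $t(s_j)\to\infty$, so $F(s_j)\to\infty$. Thus $F$ takes
values on both sides of $\zeta$ among the members whose $\theta(0)$ lies in a
suitable compact interval.

These members satisfy $t(s)\le t_1$ for a common $t_1$. By
Lemma~\ref{lem:kneser}, their restrictions to $[0,t_1]$ form a connected set,
and $F$ is continuous on it. Hence $F(s)=\zeta$ for some $s$. Since $\zeta>K$,
we have $t(s)>T$. At that time the solution has settled and
$(z,\theta)=(\zeta,\theta_1)$. Therefore $\ph^\top\bm h=0$ at
$(\zeta,\theta_1)$.

Because $\zeta>K$ and $\theta_1$ were arbitrary, the radial velocity vanishes
whenever $z>K$. A solution with $z(0)>K$ and $d(0)=2d^*$ keeps $z>K$, so it has
$d\equiv2d^*$. This contradiction excludes $m=1$. The minimal orders now follow
from Theorems~\ref{thm:two} and~\ref{thm:one}.
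\end{proof}

If the bearing fed to \eqref{eq:two} is frozen, then $\dot b\ge\lambda/4$ and
$b$ escapes in finite time. No number of additional states removes this
behavior.

\begin{theorem}\label{thm:escape}
Let a controller of any order $m$ solve Problem~\ref{prob:predefined}. Then for
every $\bm z_0\in\mathbb R^m$ and every $\theta_0$, the problem
$\dot{\bm z}=\bm g(\bm z,\theta_0)$, $\bm z(0)=\bm z_0$, has a solution that
escapes to infinity no later than time $T$.
\end{theorem}

\begin{proof}
With $\varrho=1/d$, the closed loop reads
\begin{equation*}
\dot{\bm z}=\bm g,\qquad
\dot\theta=\varrho\,\pb^\top\bm h,\qquad
\dot\varrho=\varrho^2\ph^\top\bm h .
\end{equation*}
This field is continuous on all of $\mathbb R^{m+2}$. Apply
Lemma~\ref{lem:kamke} to solutions starting from $(\bm z_0,\theta_0,1/j)$. The
limit solution starts at $\varrho=0$, so Gr\"onwall's inequality gives
$\varrho\equiv0$, and hence $\theta\equiv\theta_0$. If it existed on $[0,T]$,
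then $\varrho_j(T)\to0$ along a subsequence. But $\varrho_j(T)=1/d^*$ for every
$j$. So the limit solution ceases to exist by time $T$, which requires
$\|\bm z\|\to\infty$.
\end{proof}

In particular, $\bm g$ cannot satisfy a linear growth bound in $\bm z$. If the
initial conditions are known to lie in a sublevel set of $V$, one can saturate
\eqref{eq:two} outside the corresponding bounded range of $\bm z$. This removes
the escape and leaves those solutions unchanged.

\section{COMPARISON WITH THE FILTER-BASED DESIGN}\label{sec:comparison}

We compare analytically, and report no simulations or experiments. The
algorithm of~\cite{sui2025} runs the filters
\begin{equation*}
\dot P=-P+\pb\pb^\top,\qquad
\dot{\bm w}=-\bm w+\pb\pb^\top\bm y
\end{equation*}
from zero. With $\bm\epsilon=\hat{\bm x}-P^{-1}\bm w$ and
$\tilde d=\|\hat{\bm x}-\bm y\|-d^*$, it applies
\begin{align*}
\dot{\hat{\bm x}}&=-\frac{\exp(\|\bm\epsilon\|^{\alpha_1})}{\alpha_1T_{c,1}}
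\,\frac{\bm\epsilon}{\|\bm\epsilon\|^{\alpha_1}},\\
\bm u&=\frac{\exp(|\tilde d|^{\alpha_2})}{\alpha_2T_{c,2}}
\sign(\tilde d)|\tilde d|^{1-\alpha_2}\ph+k_\omega\pb,
\end{align*}
where $\alpha_1,\alpha_2\in(0,1]$. Its guarantees assume
$\|\tilde{\bm x}(0)\|<d^*$, where $\tilde{\bm x}=\hat{\bm x}-\bm x$.

\begin{proposition}\label{prop:source}
For any choice of gains, this algorithm has the following properties.
\begin{enumerate}
\item For every initial error with $\|\tilde{\bm x}(0)\|>d^*$, the agent hits
the target if $d(0)$ is small enough.
\item If the target is displaced once, at a time $t_1>0$, then $\hat{\bm x}$
does not coincide with it on any later time interval.
\end{enumerate}
\end{proposition}

\begin{proof}
Before any collision, $\dot\theta=k_\omega/d>0$, so $P(t)$ is invertible for
$t>0$. As shown in~\cite{sui2025}, $\bm f=P\bm x-\bm w$ satisfies
$\dot{\bm f}=-\bm f$ while the target is at rest. Also
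$\bm\epsilon=\tilde{\bm x}+P^{-1}\bm f$.

1) Here $\bm f\equiv\bm0$, so $\|\tilde{\bm x}\|$ obeys a scalar equation that
does not involve $\bm y$. Hence there are $\eta,t_0>0$, independent of
$\bm y(0)$, such that $\|\tilde{\bm x}\|\ge d^*+2\eta$ on $[0,t_0]$ up to any
collision. On this interval, $d\le\eta$ implies $\tilde d\ge\eta$, and so
$\dot d\le-v_0$ with $v_0=\eta^{1-\alpha_2}/(\alpha_2T_{c,2})$. Any
$d(0)<\min\{\eta,v_0t_0\}$ therefore leads to a collision.

2) The displacement makes $\bm f(t_1)\ne\bm0$, and $\bm f$ never returns to
zero. If $\tilde{\bm x}\equiv\bm0$ on a later interval, then
$\bm\epsilon\ne\bm0$ there. This contradicts $\dot{\hat{\bm x}}=\bm0$.
\end{proof}

Under \eqref{eq:two}, a displacement of the target to any unoccupied point, or
a corruption of the memory, is simply a new initial condition. The agent is
back on the exact orbit within time $T$, without having to detect the event.

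\section{CONCLUDING REMARKS}

For a planar single-integrator agent, a stationary target and continuous
time-invariant feedback from the bearing vector, global finite-time
circumnavigation needs exactly one state and global predefined-time
circumnavigation needs exactly two. The two-state controller requires no
position measurement, prior estimate or initialization. It is a high-gain
design, and we claim no uniform margin against measurement noise.

The lower bound uses continuity and the absence of other inputs. Whether one
state can meet a deadline when the feedback may be discontinuous, or may also
read a clock or the agent's absolute position, remains open. So does the
minimal order for agents with second-order or nonholonomic dynamics.

\begin{thebibliography}{99}

\bibitem{deghat2010}
M.~Deghat, I.~Shames, B.~D.~O. Anderson, and C.~Yu, ``Target localization and
circumnavigation using bearing measurements in 2D,'' in \emph{Proc. 49th IEEE
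Conf. Decision Control}, pp.~334--339, 2010.

\bibitem{deghat2014}
M.~Deghat, I.~Shames, B.~D.~O. Anderson, and C.~Yu, ``Localization and
circumnavigation of a slowly moving target using bearing measurements,''
\emph{IEEE Trans. Autom. Control}, vol.~59, pp.~2182--2188, 2014.

\bibitem{zhao2024}
D.~Zhao, Q.~Geng, and J.~Li, ``Bearing measurement-based circumnavigation of
one single agent under a GPS-denied environment,'' in \emph{Proc. 36th Chinese
Control and Decision Conf.}, pp.~2818--2823, 2024.

\bibitem{chen2023}
K.~Chen, G.~Qi, Y.~Li, and A.~Sheng, ``Finite-time target localization and
multicircular circumnavigation with bearing-only measurements,'' \emph{J.
Franklin Inst.}, vol.~360, pp.~6338--6356, 2023.

\bibitem{ma2023}
Z.~Ma, Y.~Li, G.~Qi, and A.~Sheng, ``Finite-time distributed localization and
multi-orbit circumnavigation with bearing-only measurements,'' \emph{J.
Franklin Inst.}, vol.~360, pp.~6712--6735, 2023.

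\bibitem{jiang2026}
T.~Jiang, K.~Chen, Y.~Di, J.~Cong, and G.~Cui, ``Communication-free fixed-time
target localization and circumnavigation using bearing-only measurements,''
\emph{IEEE Internet Things J.}, early access, 2026.

\bibitem{sui2026}
D.~Sui and M.~Deghat, ``A bearing-rate-free implementation of a scalar
estimator for bearing-only target localization and circumnavigation,''
arXiv:2611.11948, 2026.

\bibitem{cao2020}
S.~Cao, R.~Li, Y.~Shi, and Y.~Song, ``A low-cost estimator for target
localization and circumnavigation using bearing measurements,'' \emph{J.
Franklin Inst.}, vol.~357, pp.~9654--9672, 2020.

\bibitem{sui2025}
D.~Sui and M.~Deghat, ``Predefined-time target localization and
circumnavigation using bearing-only measurements: Theory and experiments,''
arXiv:2504.07349, 2025.

\bibitem{andrieu2008}
V.~Andrieu, L.~Praly, and A.~Astolfi, ``Homogeneous approximation, recursive
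observer design, and output feedback,'' \emph{SIAM J. Control Optim.},
vol.~47, pp.~1814--1850, 2008.

\bibitem{polyakov2012}
A.~Polyakov, ``Nonlinear feedback design for fixed-time stabilization of linear
control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57,
pp.~2106--2110, 2012.

\bibitem{perruquetti2008}
W.~Perruquetti, T.~Floquet, and E.~Moulay, ``Finite-time observers: Application
to secure communication,'' \emph{IEEE Trans. Autom. Control}, vol.~53,
pp.~356--360, 2008.

\bibitem{moreno2020}
J.~A. Moreno, ``Arbitrary order fixed-time differentiators,''
arXiv:2011.02012, 2020.

\bibitem{praly2003}
L.~Praly, ``Asymptotic stabilization via output feedback for lower triangular
systems with output dependent incremental rate,'' \emph{IEEE Trans. Autom.
Control}, vol.~48, pp.~1103--1108, 2003.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. Philadelphia:
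SIAM, 2002.

\bibitem{lin1996}
Y.~Lin, E.~D. Sontag, and Y.~Wang, ``A smooth converse Lyapunov theorem for
robust stability,'' \emph{SIAM J. Control Optim.}, vol.~34, pp.~124--160, 1996.

\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand
Sides}. Dordrecht: Kluwer, 1988.

\bibitem{sanchez2018}
J.~D. S\'anchez-Torres, D.~G\'omez-Guti\'errez, E.~L\'opez, and A.~G.
Loukianov, ``A class of predefined-time stable dynamical systems,'' \emph{IMA
J. Math. Control Inf.}, vol.~35, pp.~i1--i29, 2018.

\end{thebibliography}
\end{document}
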